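# Minimum Cost Flow With Soft Set-Constraints

Claude

*Autonomous unpublished manuscript*

In the minimum cost flow problem with set-constraints, polymatroids bound the flows that enter and leave each node. We call a bound *soft* if it may be exceeded at a linear penalty. We exhibit nine soft bounds on five arcs whose total penalty is M-convex, but which no finite network with ordinary set-constraints and linear costs can replace. On the other hand, every piecewise linear M-convex cost on a polytope of non-negative supplies with a fixed total is reproduced to within $\epsilon$ by a network with $O(\epsilon^{-2})$ arcs. The exponent 2 is best possible: for every $d\ge1$ there is a system of soft bounds for which $\Theta(\epsilon^{-2+1/d})$ arcs are necessary and sufficient. With integral polymatroids the error for these systems stays above a positive constant, however large the network. It follows that matroid based valuations are not dense among gross substitutes valuations.

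## I. INTRODUCTION

An arc capacity which may be exceeded at a price adds nothing to the minimum cost flow problem, since a second, more expensive, arc can carry the excess. This paper asks whether the same holds for the set-constraints of Hassin [5] and of Lawler and Martel [7]. The question concerns the reach of the model. Hassin's dual algorithm uses a submodular function of the node variables, which the greedy algorithm evaluates. Steepest ascent methods of this kind have since been extended to all polyhedral L-concave functions [4], which are conjugate to the M-concave ones [9]. We determine how much of this larger class the original model covers. It does not contain the class, but it is dense in it, and we find the size of network that a given accuracy requires.

The closest earlier result is due to Husić, Loho, Smith and Végh [6]. They construct valuated matroids on 32 or more elements which have no exact representation by a weighted bipartite graph and a matroid, even after contraction. They thereby refute the conjecture of Ostrovsky and Paes Leme [10] that all gross substitutes valuations are matroid based. Our examples are variants of theirs. Their theorem concerns matroids and exact representation. Ours allow arbitrary real-valued polymatroids, apply to approximate representation, and are matched by a construction.

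Sec. II defines the model and the examples. Sec. III constructs the approximating networks. Sec. IV writes the dual objective as an integral over the levels of the node variables. Sec. V shows that, in any accurate network, a certain function of the level is almost periodic, with the penalties as periods. Sec. VI derives the lower bounds from this, and Sec. VII applies them to valuated matroids and gross substitutes.

## II. NOTATION AND TERMINOLOGY

Let $T=\{1,\ldots,n\}$. We write $\chi_S$ for the incidence vector of $S$, $\mathbf 1$ for a vector of ones, $z(S)=\sum_{i\in S}z_i$ and $\alpha^+=\max(\alpha,0)$. The componentwise maximum and minimum are $\vee$ and $\wedge$. Small sets are written without braces, so that $1kl=\{1,k,l\}$. A $\beta_0$ *function* is a real-valued, nondecreasing, submodular set function which vanishes on $\emptyset$.

A *network* is a directed graph $(N,A)$ whose nodes include the *terminals* $T$ and a *sink* $0$. Each arc $a$ has a real unit profit $c_a$; as in [5], we maximize. Each node $v$ has a $\beta_0$ function $r_v^+$ on the set $A_v^+$ of arcs leaving it, and a $\beta_0$ function $r_v^-$ on the set $A_v^-$ of arcs entering it. The *value function* of the network assigns to supplies $z\in\mathbb R^T$ the number

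$$\varphi(z)=\max\sum_{a\in A}c_ax_a \tag{1}$$

subject to

$$
\begin{aligned}
&x(A_i^+)-x(A_i^-)=z_i &&\forall i\in T,\\
&x(A_v^+)-x(A_v^-)=0 &&\forall v\notin T\cup\{0\},\\
&x(S)\le r_v^+(S) &&\forall v\in N,\ S\subseteq A_v^+,\\
&x(S)\le r_v^-(S) &&\forall v\in N,\ S\subseteq A_v^-,\\
&x\ge0.
\end{aligned}
$$

If there is no feasible flow, $\varphi(z)=-\infty$. The network has *denominator* $q$, a positive integer, if all values of all the $r_v^\pm$ are multiples of $1/q$. Its profits remain unrestricted.

Let $Q\subseteq\mathbb R^T_+$ be a polytope on which $z(T)$ equals a constant $\rho>0$. Let $\omega$ be a concave piecewise linear function on $Q$, and put

$$g(p)=\max\{\omega(z)+p\cdot z: z\in Q\}. \tag{2}$$

A point attaining this maximum is a *maximizer* for the *price vector* $p$. The function $g$ is nondecreasing, and $g(p+t\mathbf 1)=g(p)+\rho t$. We call $\omega$ *M-concave*, and $-\omega$ *M-convex*, if

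$$g(p)+g(p')\ge g(p\vee p')+g(p\wedge p')\qquad\forall p,p'\in\mathbb R^T. \tag{3}$$

By the conjugacy theorem of [9], this agrees with the usual definition by an exchange axiom.

The *error* of a network is $\sup_{z\in Q}|\varphi(z)-\omega(z)|$. Among all networks of error at most $\epsilon$, let $m(\omega,\epsilon)$ be the least number of arcs and $q(\omega,\epsilon)$ the least denominator. The two minima are taken separately. Asymptotic statements refer to $\epsilon\to0$, and their constants depend only on $\omega$.

We now define the examples. Four units of flow are divided among $n$ arcs of capacity two, so that

$$Q=\{z: 0\le z_i\le2,\ z(T)=4\}.$$

Each pair $ij$ has the soft bound $z_i+z_j\le3$, with unit penalty $\pi_{ij}\ge0$:

$$\omega(z)=-\sum_{i<j}\pi_{ij}\,(z_i+z_j-3)^+. \tag{4}$$

Fix $d\ge1$ and $n\ge\max(5,2d+2)$. Fix also an integer $H$ and numbers $h_1,\ldots,h_d$ in $[1,H-1]$, with $h_1=1$. The penalties are as follows.

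(i) The pair $\{1,2\}$ is *free*, with penalty $0$.

(ii) For $k=1,\ldots,d$, the pair $\{2k+1,2k+2\}$ is *cheap*, with penalty $h_k$.

(iii) Every other pair is *expensive*, with penalty $H$.

We call the function (4) with these penalties a *soft system*. Note that the pairs which are not expensive are disjoint.

**Example.** Let $n=5$, $d=1$ and $H=2$. Then $\pi_{12}=0$, $\pi_{34}=1$, and the other eight penalties equal $2$. We denote this soft system by $\omega_5$.

To compute $g$ for a soft system, let $p_i\ge p_j\ge p_k$ be the three largest prices. On $Q$,

$$p\cdot z\le4p_k+2(p_i-p_j)+(p_j-p_k)(z_i+z_j).$$

It follows that

$$g(p)=2p_i+p_j+p_k+(p_j-p_k-\pi_{ij})^+. \tag{5}$$

The point $2\chi_i+\chi_j+\chi_k$ is a maximizer if $p_j-p_k\le\pi_{ij}$, and $2\chi_{ij}$ is a maximizer if $p_j-p_k\ge\pi_{ij}$.

Soft systems are M-concave. To see this, take disjoint two-element sets $P_1,\ldots,P_n$, and define $\nu$ on the four-element subsets of their union by

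$$\nu(P_i\cup P_j)=-\pi_{ij},\qquad \nu(B)=0\ \text{ for all other }B. \tag{6}$$

This function vanishes on the bases of a sparse paving matroid and is negative elsewhere, so it is a valuated matroid [6, Appendix A]. Hence $\max_B[\nu(B)+y(B)]$ is a submodular function of the vector $y$ [8]. When $y$ equals $p_i$ on each $P_i$, this maximum is $g(p)$, since the maximizers found above are integral.

## III. AN APPROXIMATING NETWORK

The construction places many shifted copies of $g$ in one polymatroid. The greedy algorithm averages them, and only the copies near the two ends are distorted. This is the familiar device of obtaining approximate invariance by averaging over a long interval.

**Lemma 1.** Let $\omega$ be M-concave. Let $\delta>0$, let $K>L\ge1$ be integers, and put $R=L\delta$ and

$$\omega_\delta(z)=\min\{g(p)-p\cdot z:\ p\in\delta\mathbb Z^T,\ 0\le p\le R\mathbf 1\}.$$

There is a network with $2nK+n(n-1)$ arcs such that $|\varphi-\omega_\delta|\le2\rho R^2/(K\delta)$ on $Q$. If $g$ maps $\delta\mathbb Z^T$ into $\delta\mathbb Z$, the network has denominator $K$.

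*Proof:* A constant can be added to $\varphi$ on $Q$ by raising equally the profits of the arcs which enter the sink in the network below. We may therefore assume $g(0)=0$. For $a\in\mathbb Z^T$ put $\hat g(a)=g(\delta a)/\delta$.

Join every terminal to every other terminal by an arc of profit $-R$. For $i\in T$ and $k=1,\ldots,K$, join $i$ to the sink by a path of two arcs. The first has profit zero. The second, called $(i,k)$, has profit $c-k\delta$, where $c$ is chosen below. For a set $S$ of arcs entering the sink, let $a_i(S)$ be the largest $k$ with $(i,k)\in S$, or zero if there is none. Define

$$r_0^-(S)=\hat g(a(S))/K.$$

We have $a(S\cup S')=a(S)\vee a(S')$ and $a(S\cap S')\le a(S)\wedge a(S')$. So $r_0^-$ is a $\beta_0$ function, and its largest value is $\rho$. All other bounds are $\lceil\rho\rceil|S|$. They can be ignored, because an optimal flow contains no cycle.

For $z\in Q$, the flow $y$ entering the sink is a base of the polymatroid of $r_0^-$. Dualizing the equations at the terminals gives

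$$\varphi(z)=c\rho+\min\{f(p)-p\cdot z:\ |p_i-p_j|\le R\ \ \forall i,j\},$$

where $f(p)$ is the maximum of $\sum(p_i-k\delta)y_{ik}$ over the bases. The minimand does not change when a constant is added to all prices. By the greedy algorithm [2], it is linear on each cell cut out by the hyperplanes $p_i-p_j\in\delta\mathbb Z$. The minimum is therefore attained at some $p=\delta a$, with $a$ integral and $0\le a\le L\mathbf 1$.

Let $[\,\cdot\,]$ truncate each coordinate to the interval $[0,K]$. For such $a$, the greedy algorithm gives

$$f(\delta a)-f(0)=\frac\delta K\sum_{j=1-L}^{K-1}\Big(\hat g([a+j\mathbf 1])-\hat g([j\mathbf 1])\Big).$$

The $K-L+1$ terms with $0\le j\le K-L$ equal $\hat g(a)$. The other $2L-2$ terms lie in $[0,\rho L]$, as does $\hat g(a)$. Thus

$$|f(\delta a)-f(0)-g(\delta a)|\le2\rho L^2\delta/K.$$

The choice $c=-f(0)/\rho$ completes the proof. ∎

**Theorem 1.** For every M-concave $\omega$, as defined in Sec. II, $m(\omega,\epsilon)=O(\epsilon^{-2})$.

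*Proof:* Since $\omega$ has finitely many pieces, $\omega(z)=\min[g(p)-p\cdot z]$ on $Q$, where $p$ ranges over a fixed finite set of non-negative vectors. Rounding $p$ down to $\delta\mathbb Z^T$ raises $g(p)-p\cdot z$ by at most $\rho\delta$. Hence $\omega\le\omega_\delta\le\omega+\rho\delta$ for a suitable $R=O(1)$. Apply Lemma 1 with $\delta=\epsilon/(2\rho)$ and $K$ of order $\epsilon^{-2}$. ∎

For a soft system we can do better by choosing $\delta$ to fit the penalties. The vector $h=(h_1,\ldots,h_d)$ is *badly approximable* if, for some $b>0$,

$$\Big|\sum_ik_ih_i\Big|\ge b\,\big(\max_i|k_i|\big)^{1-d}\qquad\forall k\in\mathbb Z^d-\{0\}. \tag{7}$$

**Example.** Let $h_i=2^{(i-1)/d}$ and $H=3$. The sum in (7) is a nonzero algebraic integer, so its norm has absolute value at least one. Its other $d-1$ conjugates are $O(\max|k_i|)$. Hence (7) holds.

The next lemma is a standard transference argument (cf. [1]).

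**Lemma 2.** Let $h$ be badly approximable, and let $\lambda\ge1$. The following hold with constants independent of $\lambda$.

(a) Every $t\in[0,1]$ is within $O(\lambda^{1-d})$ of a sum $\sum k_ih_i$ with integers $k_i=O(\lambda)$.

(b) There is a positive integer $J=\Theta(\lambda^{d-1})$ such that each $Jh_i$ is within $O(1/\lambda)$ of an integer.

*Proof:* The vectors

$$\Big(\lambda^{d-1}\sum k_ih_i,\ k_2/\lambda,\ \ldots,\ k_d/\lambda\Big),\qquad k\in\mathbb Z^d,$$

form a lattice of determinant one. If a nonzero lattice vector has length at most one, then all $k_i$ are $O(\lambda)$, and (7) bounds its first coordinate away from zero. By Minkowski's second theorem, the lattice therefore has a basis of vectors of length $O(1)$. Rounding $(\lambda^{d-1}t,0,\ldots,0)$ in this basis proves (a).

The dual basis also has lengths $O(1)$ and determinant $\pm1$. So one of its members has first coordinate bounded away from zero. Every dual vector has the form

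$$\big(J\lambda^{1-d},\ \lambda(a_2-Jh_2),\ \ldots,\ \lambda(a_d-Jh_d)\big)$$

with $J$ and the $a_i$ integral. This proves (b). ∎

**Theorem 2.** If $\omega$ is a soft system and $h$ is badly approximable, there is a network of error at most $\epsilon$ whose number of arcs and denominator are both $O(\epsilon^{-2+1/d})$.

*Proof:* Take $J$ from Lemma 2 with $\lambda=\epsilon^{-1/d}$, and put $\delta=1/J$. Round each $h_i$ to the nearest multiple of $\delta$. This gives a soft system $\omega'$ with $|\omega'-\omega|=O(\epsilon)$.

On $Q$, the flows through two distinct pairs sum to at most six, so at most one term of (4) is nonzero. Thus $\omega'$ is the minimum of zero and the functions $\pi'_{ij}(3-z_i-z_j)$. These pieces correspond to the prices $0$ and $\pi'_{ij}\chi_{ij}$, so $\omega'_\delta=\omega'$ when $R=H$. By (5), the last condition of Lemma 1 holds for $\omega'$. Taking $K=\lceil J/\epsilon\rceil$ gives error $O(\epsilon)$, and it remains only to rescale $\epsilon$. ∎

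## IV. THE DUAL PROBLEM, LEVEL BY LEVEL

In Secs. IV–VI, $\omega$ is a soft system, and we are given a network with $m$ arcs and error at most $\epsilon$.

We first put a new terminal in front of each old one, joined to it by an arc of capacity two and profit zero. The new arc takes part in no other constraint. This leaves $\varphi$ unchanged on $Q$, and makes all other supplies with $z(T)=4$ infeasible.

Following [5, Sec. IV], we split each arc $a$ by a slack node. A *dual vector* $u$ then has a coordinate $u_v$ for each node and a coordinate $u_a$ for each arc. It *lies over* $p$ if its restriction to $T$ is $p$. For fixed $u$, the Lagrangian problem separates into two greedy problems at each node $v$. The weights are $u_v-u_a$ on $A_v^+$ and $c_a+u_a-u_v$ on $A_v^-$.

The greedy value for weights $w$ and a $\beta_0$ function $r$ is $\int_0^\infty r(\{a:w_a>\tau\})\,d\tau$. The sum of all the greedy values is therefore the integral of the following step function of the *level* $\theta$:

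$$F(u)(\theta)=\sum_{v:\,u_v>\theta}r_v^+(\{a\in A_v^+:u_a\le\theta\})+\sum_{v:\,u_v\le\theta}r_v^-(\{a\in A_v^-:u_a+c_a>\theta\}). \tag{8}$$

This function has bounded support. By linear programming duality,

$$\min_{u\text{ over }p}\Big[\int F(u)+4u_0\Big]=\max_{z\in Q}\,[\varphi(z)+p\cdot z],$$

and the right-hand side is within $\epsilon$ of $g(p)$. For $u$ over $p$, define the *excess*

$$e(u)=\int F(u)+4u_0-g(p)+\epsilon.$$

Then $e(u)\ge0$ for every $u$, and over every $p$ there is a vector with $e(u)\le2\epsilon$.

Let $\tau_t$ denote translation, $(\tau_tf)(\theta)=f(\theta-t)$. We have

$$F(u+t\mathbf 1)=\tau_tF(u),\qquad e(u+t\mathbf 1)=e(u). \tag{9}$$

Moreover, at every level,

$$\Delta(u,u'):=F(u)+F(u')-F(u\vee u')-F(u\wedge u')\ge0. \tag{10}$$

To verify (10), consider one term of (8). If it is present for both $u$ and $u'$, use the submodularity of $r_v^\pm$. If it is present for just one of them, use monotonicity.

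Call two price vectors a *tight pair* if they satisfy (3) with equality.

**Lemma 3.** If $u$ and $u'$ lie over a tight pair, then

$$e(u\vee u')+e(u\wedge u')+\int\Delta(u,u')=e(u)+e(u').$$

*Proof:* Substitute the definition of $e$. The terms in $g$, $u_0$ and $\epsilon$ cancel. ∎

We call $u$ *good* if $e(u)=O(\epsilon)$. We write $\|f\|=\int|f|$, and $f\approx f'$ if $\|f-f'\|=O(\epsilon)$. The three terms on the left in Lemma 3 are non-negative. Hence:

> If $u$ and $u'$ are good and lie over a tight pair, then $u\vee u'$ and $u\wedge u'$ are good, and $\Delta(u,u')\approx0$.

Each argument of Sec. V uses this rule a number of times bounded in terms of $n$. The implied constants are thus independent of the network and of the intervals considered.

Two price vectors with a common maximizer form a tight pair, as one sees by using that maximizer in (2) for their join and meet. Call $p$ *plain* if it has a maximizer $z$ with $\omega(z)=0$. Such a $z$ is also a maximizer for every constant vector. So a plain vector and a constant vector always form a tight pair.

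Finally, consider the vectors $a\mathbf 1+\ell\chi_S$, for fixed $a$ and fixed $\ell\in[0,H]$. Unless $S$ is a cheap pair and $\ell>1$, such a vector is plain, and (5) gives

$$g(a\mathbf 1+\ell\chi_S)=4a+\ell\mu(S). \tag{11}$$

Here $\mu(S)=0,2,3$ for $|S|=0,1,2$, and $\mu(S)=4$ for $|S|\ge3$, except that $\mu(12)=4$. The following pairs of sets therefore give tight pairs:

(T1) two nested sets;

(T2) the sets $\{1\}$ and $\{2\}$;

(T3) two sets which both contain $\{1,2\}$;

(T4) two expensive pairs $ij$ and $ik$;

(T5) if $\ell\le1$, two pairs $ij$ and $ik$ of which neither is free.

## V. A PERIODICITY THEOREM

Good dual vectors over different prices need not be related in any way, since nothing is known about the interior of the network. We begin by choosing them consistently. Uncrossing serves a similar purpose in [6], and lattice operations are used to handle hidden variables in [11].

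Let $0\le b-a\le H$. A *cube over* $[a,b]$ is a family of dual vectors $U(S)$, $S\subseteq T$, such that

(i) $U(S)$ lies over $a\mathbf 1+(b-a)\chi_S$;

(ii) $U(S\cup S')=U(S)\vee U(S')$ and $U(S\cap S')=U(S)\wedge U(S')$;

(iii) $U(ij)$ is good for every expensive pair $ij$.

Fix a coordinate $v$ and a number $\theta$. By (ii), the sets $S$ with $U(S)_v>\theta$ are no sets, or all sets, or the sets containing one particular terminal $i$. We say accordingly that $(v,\theta)$ has *type* "none," "all," or $i$.

**Lemma 4.** In a cube, $U(S)$ is good whenever $|S|\le3$ or $S\supseteq\{1,2\}$.

*Proof:* Each singleton is the intersection of two expensive pairs, and each triple is the union of two. So (T4) covers these sets. Then (T2) covers $\emptyset$ and $\{1,2\}$, and (T3) covers the larger sets containing $\{1,2\}$.

For a cheap pair $kl$, take any good $Y$ over the same prices as $U(kl)$. By (ii),

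$$U(kl)=\big(Y\vee U(k)\vee U(l)\big)\wedge U(1kl)\wedge U(2kl).$$

Each of the four operations, performed from left to right, is covered by (T1). ∎

**Lemma 5.** There is a cube over every interval of length at most $H$. If $U'$ and $U''$ are cubes over the same interval, there is a cube $U$ over it with $U(S)\ge U'(S)\vee U''(S)$ for all $S$.

*Proof:* For each expensive pair choose a good $Y_{ij}$ over $a\mathbf 1+(b-a)\chi_{ij}$. For the second assertion choose $Y_{ij}=U'(ij)\vee U''(ij)$. Regard the expensive pairs as the edges of a graph, which is a complete graph with a matching removed. The *pattern* of $(v,\theta)$ is the set of edges $ij$ with $(Y_{ij})_v>\theta$. The *star* of $i$ is the set of all edges at $i$.

First, for every ordered triple of distinct edges $ij,ik,il$ in turn, replace

$$Y_{il}\quad\text{by}\quad Y_{il}\vee(Y_{ij}\wedge Y_{ik}).$$

Repeat this sweep $\binom n2$ times. By (T4) and (T1) the vectors remain good, and their prices do not change. Patterns only grow. So at the end, a pattern which has two edges at $i$ contains the star of $i$.

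Such a pattern is a matching, a star, or the whole graph. Indeed, suppose that it contains the star of $i$ and an edge $jk$ not at $i$. One of $j,k$, say $j$, is adjacent to $i$, so the pattern contains the star of $j$. As $n\ge5$, some $l$ is adjacent to both $i$ and $j$, and the pattern contains its star too. Every other vertex is adjacent to at least two of $i,j,l$, so the pattern is the whole graph.

Second, choose a triangle $ijk$ for each edge $ij$, and simultaneously replace every

$$Y_{ij}\quad\text{by}\quad Y_{ij}\wedge(Y_{ik}\vee Y_{jk}).$$

Again goodness and prices are preserved. Matchings become empty, while stars and the whole graph are unchanged.

Now put $U(i)=Y_{ij}\wedge Y_{ik}$ for two edges at $i$. Put $U(\emptyset)=U(1)\wedge U(2)$, and $U(S)=\bigvee_{i\in S}U(i)$ for $S\ne\emptyset$. Then $U(S)_v>\theta$ exactly when the pattern is the whole graph or the star of a member of $S$. Hence (ii) holds and $U(ij)=Y_{ij}$, so $U$ is a cube.

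If $(v,\theta)$ has type $i$ in $U'$ or $U''$, its pattern contains the star of $i$ throughout. If it has type "all," its pattern is the whole graph throughout. This proves the second assertion. ∎

For a cube $U$, write

$$I_U(i,j\mid S)=\Delta\big(U(S\cup i),U(S\cup j)\big),$$

omitting $S$ when it is empty. If the interval has length at most one, we call $D(U)=I_U(3,4)$ the *profile* of $U$. By (10), (11) and Lemma 4,

$$D(U)\ge0,\qquad\int D(U)=b-a+O(\epsilon). \tag{12}$$

The integral of the profile is thus determined by $\omega$, up to $O(\epsilon)$. Its distribution over the levels depends on the network, and this distribution is what we study.

**Lemma 6.** Let $U$ be a cube over $[a,b]$.

(a) Let $W$ be good over $s\mathbf 1$, where $a\le s\le b$. Then $U\wedge W$ and $U\vee W$ are cubes over $[a,s]$ and $[s,b]$. If $b-a\le1$, then
$$D(U)\approx D(U\wedge W)+D(U\vee W).$$

(b) If $b-a\le1$ and $U'$ is another cube over $[a,b]$, then $D(U)\approx D(U')$.

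*Proof:* (a) Property (ii) follows from distributivity. Property (iii) holds because the prices of $U(ij)$ are plain for expensive $ij$. If $b-a\le1$, then for $S=\emptyset,\{3\},\{4\},\{3,4\}$ the vector $U(S)$ is good and has plain prices. So

$$F(U(S))+F(W)\approx F(U(S)\wedge W)+F(U(S)\vee W).$$

Add these relations with the signs in the definition of $D$. The terms $F(W)$ cancel.

(b) By Lemma 5 we may assume $U\le U'$. Put $W=U'(\emptyset)$ and $W'=U(T)\vee U'(\emptyset)$. These vectors are good, and lie over $a\mathbf 1$ and $b\mathbf 1$. We claim that

$$U(S)\vee W=U'(S)\wedge W'\qquad\forall S.$$

Compare the two sides at $(v,\theta)$. If its type in $U'$ is "all," both exceed $\theta$. If it is "none," neither does. If it is $i$, then its type in $U$ is $i$ or "none," and each side exceeds $\theta$ exactly when $U(S)_v$ does. This proves the claim.

By (12), a cube over an interval of length zero has profile $\approx0$. Hence (a) gives

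$$D(U)\approx D(U\vee W)=D(U'\wedge W')\approx D(U').\qquad∎$$

**Lemma 7.** Let $U$ be a cube over an interval of length at most one, and let $kl$ be cheap. Then

$$D(U)\approx I_U(k,l)\approx I_U(1,2\mid kl).$$

*Proof:* We drop the index $U$. The expression $I(i,j)-I(i,j\mid k)$ is symmetric in $i,j,k$, as expansion shows. If $ijk$ does not contain the free pair, all three conditional terms are $\approx0$ by (T5), and so $I(i,j)\approx I(i,k)$. For $kl\ne34$ this gives $I(3,4)\approx I(3,k)\approx I(k,l)$.

Expansion also gives the identity

$$
\begin{aligned}
&I(k,l)-I(k,l\mid1)-I(k,l\mid2)+I(k,l\mid12)\\
&\qquad=I(1,2)-I(1,2\mid k)-I(1,2\mid l)+I(1,2\mid kl).
\end{aligned}
$$

By Lemma 4 and (T2)–(T4), all terms except the first and the last are $\approx0$. ∎

We can now show that raising all prices by a cheap penalty leaves the profile almost where it was.

**Theorem 3.** Let $h$ be the penalty of a cheap pair, and let $0\le s\le1$. If $U^-$ is a cube over $[0,s]$ and $U^+$ is a cube over $[h,h+s]$, then $D(U^-)\approx D(U^+)$.

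*Proof:* Let $kl$ be the cheap pair. Since $h+s\le H$, there is a cube $U$ over $[0,h+s]$. Take a good $W$ over $s\mathbf 1$, and put $W'=W+(h-s)\mathbf 1\ge W$. By Lemma 6 it suffices to treat

$$U^-=U\wedge W,\qquad U^+=U\vee W'.$$

Put

$$X=U(kl),\qquad Y=X\wedge W',\qquad Y'=X\vee W.$$

Lemma 4, applied to the cubes $U\wedge W'$ and $U\vee W$, shows that $Y$ and $Y'$ are good. They lie over $h\chi_{kl}$ and $s\mathbf 1+h\chi_{kl}$. At these prices the gain from exceeding the bound on $kl$ equals the penalty. In particular, both price vectors are plain.

(i) *We show that $D(U^+)\approx\Delta(X,W')$.* Let $S$ be $\emptyset$, $\{k\}$ or $\{l\}$. The prices of $U(S)$ and $Y$ have a common maximizer, namely $2\chi_k+\chi_l+\chi_1$ or $2\chi_l+\chi_k+\chi_1$. So $U(S)\vee Y$ is good. Also $U(S)\wedge Y=U(S)\wedge W'$, and $U(S)$ has plain prices. Hence

$$F(U(S)\vee Y)-F(Y)\approx F(U(S))-F(U(S)\wedge W')\approx F(U^+(S))-F(W'). \tag{13}$$

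The prices of $U(k)\vee Y$ and $U(l)\vee Y$ have the common maximizer $2\chi_{kl}$. The join of these two vectors is $X$, and their meet is $U(\emptyset)\vee Y$. Therefore

$$F(U(k)\vee Y)+F(U(l)\vee Y)-F(U(\emptyset)\vee Y)\approx F(X).$$

Substituting (13) and subtracting $F(U^+(kl))=F(X\vee W')$ gives $I_{U^+}(k,l)\approx\Delta(X,W')$. Now apply Lemma 7.

(ii) *We show that $D(U^-)\approx\Delta(X,W)$.* Let $S$ be $1kl$, $2kl$ or $12kl$. The prices of $U(S)$ and $Y'$ have the common maximizer $2\chi_k+\chi_l+\chi_i$, where $i\in S\cap\{1,2\}$. So $U(S)\wedge Y'$ is good. Also $U(S)\vee Y'=U(S)\vee W$, and $U(S)$ has plain prices. Hence

$$F(U(S)\wedge Y')-F(Y')\approx F(U(S))-F(U(S)\vee W)\approx F(U^-(S))-F(W). \tag{14}$$

The prices of $U(1kl)\wedge Y'$ and $U(2kl)\wedge Y'$ have the common maximizer $2\chi_{kl}$. The meet of these two vectors is $X$, and their join is $U(12kl)\wedge Y'$. Therefore

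$$F(U(1kl)\wedge Y')+F(U(2kl)\wedge Y')-F(U(12kl)\wedge Y')\approx F(X).$$

Substituting (14) and subtracting $F(U^-(kl))=F(X\wedge W)$ gives $I_{U^-}(1,2\mid kl)\approx\Delta(X,W)$. Apply Lemma 7 again.

(iii) Since $W\le W'$, we have $Y'\wedge W'=Y\vee W$. Expansion then gives

$$\Delta(X,W)+\Delta(Y',W')=\Delta(X,W')+\Delta(Y,W).$$

The second term on each side is $\approx0$, because $Y$ and $Y'$ are good and have plain prices. With (i) and (ii), this proves the theorem. ∎

## VI. LOWER BOUNDS

By (9), raising all prices by $h$ translates the profile by $h$. By Theorem 3, it hardly changes the profile. An integrable function which is almost periodic in this sense must be spread thinly over many levels, and a small network cannot do this.

**Theorem 4.** Let $\omega$ be a soft system.

(a) Both $m(\omega,\epsilon)$ and $q(\omega,\epsilon)$ are $\Omega(1/\epsilon)$.

(b) If $(h_1,\ldots,h_d)$ is badly approximable, both are $\Theta(\epsilon^{-2+1/d})$.

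*Proof:* Fix a good $W$ over the zero vector. For each $s\in[0,1]$ take a cube $U$ over $[0,s]$, and let $D_s$ be the profile of $(U\vee W)\wedge(W+s\mathbf 1)$. By Lemma 6 this too is a cube over $[0,s]$, and all its vectors lie between $W$ and $W+s\mathbf 1$. By (9), Lemma 6 and Theorem 3,

$$D_{s+t}\approx D_s+\tau_sD_t\qquad(s,t\ge0,\ s+t\le1), \tag{15}$$

$$\tau_{h_k}D_s\approx D_s\qquad(k=1,\ldots,d). \tag{16}$$

The constants are uniform in $s$ and $t$.

Let $\sigma(s)$ be the measure of the set on which $D_s>0$. The value (8) depends on $u$ only through at most $4(m+n)$ comparisons, of the forms $u_v>\theta$, $u_a>\theta$ and $u_a+c_a>\theta$. Outside an interval of length $s$, each comparison has the same outcome for all vectors of the cube. If the network has denominator $q$, then also $D_s\ge1/q$ wherever $D_s>0$. Using (12), we obtain

$$\sigma(s)\le4(m+n)s,\qquad\sigma(s)\le q\,(s+O(\epsilon)). \tag{17}$$

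Put $\bar D=\int_0^1\tau_tD_1\,dt$. Since $h_1=1$, (16) gives the pointwise bound

$$\bar D(\theta)=\int_{-\infty}^\theta(D_1-\tau_1D_1)=O(\epsilon). \tag{18}$$

Suppose that some $s>0$ satisfies

$$\|D_s-s\bar D\|\le s/4,\qquad\Big|\int D_s-s\Big|\le s/4. \tag{19}$$

Then the integral of $\bar D$ over the set on which $D_s>0$ is at least $1/2$. By (18), $\sigma(s)=\Omega(1/\epsilon)$. If also $s\ge\epsilon$, then (17) shows that $m+n$ and $q$ are $\Omega(1/(s\epsilon))$. It remains to establish (19) for $s$ as small as possible.

(a) For $0\le t\le1$, (15) and (16) give

$$D_1\approx D_t+\tau_tD_{1-t}\approx\tau_1D_t+\tau_tD_{1-t}=\tau_t(D_{1-t}+\tau_{1-t}D_t)\approx\tau_tD_1.$$

Averaging over $t$ gives $D_1\approx\bar D$. So (19) holds with $s=1$ for small $\epsilon$.

(b) The upper bounds are Theorem 2, and for the lower bounds we may assume $d\ge2$. Let $s,\eta\in[0,\frac12]$. Two applications of (15) give $D_s+\tau_sD_\eta\approx D_\eta+\tau_\eta D_s$. By (12),

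$$\|\tau_{\pm\eta}D_s-D_s\|\le2\eta+O(\epsilon). \tag{20}$$

Apply Lemma 2(a) with $\lambda=\epsilon^{-1/d}$. Every $t\in[0,1]$ is a sum of $O(\lambda)$ terms $\pm h_k$ and a remainder of size $O(\lambda^{1-d})$. Using (16) for each term and (20) for the remainder, we get

$$\|\tau_tD_s-D_s\|=O(\lambda\epsilon+\lambda^{1-d})=O(\epsilon^{1-1/d}). \tag{21}$$

Now let $s=1/J$ for an integer $J\ge2$. Repeated use of (15) gives

$$\Big\|D_1-\sum_{j=0}^{J-1}\tau_{js}D_s\Big\|=O(J\epsilon).$$

Divide by $J$, and use (21) and $D_1\approx\bar D$. The result is

$$\|D_s-s\bar D\|\le C\epsilon^{1-1/d},$$

where $C$ does not depend on $J$. For small $\epsilon$, the choice $J=\lfloor\epsilon^{-1+1/d}/(4C)\rfloor$ satisfies (19), and $s=\Theta(\epsilon^{1-1/d})$. Hence $m$ and $q$ are $\Omega(\epsilon^{-2+1/d})$. ∎

**Corollary.** No network has value function $\omega_5$ on $Q$, and $m(\omega_5,\epsilon)=\Theta(1/\epsilon)$. The exponent 2 in Theorem 1 cannot be replaced by any smaller number.

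*Proof:* The first two statements are the case $d=1$. For the last, take $h_i=2^{(i-1)/d}$ with $d$ large. ∎

## VII. VALUATED MATROIDS AND GROSS SUBSTITUTES

The bound on the denominator holds for networks of any size, and so it applies to constructions from matroids.

Let $E=P_1\cup\cdots\cup P_5$, and let $\nu$ be the valuated matroid (6) with the penalties of $\omega_5$. For $S\subseteq E$ put

$$w(S)=\max_{|B|=4}\,[\nu(B)+2|B\cap S|]=\begin{cases}2|S| & |S|\le3,\\ 8+\nu(S) & |S|=4,\\ 8 & |S|\ge5.\end{cases}$$

Up to a constant, $w$ is the convolution of $\nu$ with a separable concave function, restricted to 0-1 vectors. It is therefore a gross substitutes valuation [8].

Consider a weighted bipartite graph with sides $E\cup C$ and $Z$, and a matroid of rank $4+|C|$ on $Z$. For a four-element set $B\subseteq E$, let $f(B)$ be the largest weight of a matching of $B\cup C$ onto a base. Functions of this form are called *R-minor* [6]. A valuation is *matroid based* if it arises from weighted matroid rank functions by merging and endowment [10]. It is shown in [6, Sec. 7] that the restriction of such a valuation to the sets of one cardinality is R-minor.

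**Theorem 5.** There is a constant $\gamma>0$ with the following properties.

(a) Every R-minor function $f$ of rank four on $E$ has $\max_B|f(B)-\nu(B)|\ge\gamma$.

(b) Every matroid based valuation $w'$ on $E$ has $\max_S|w'(S)-w(S)|\ge\gamma$.

*Proof:* (a) Suppose that $|f-\nu|\le\epsilon$, so that $f$ is finite. Build a network with unit capacities as follows. Join terminal $i$ to the two elements of $P_i$. Direct the edges of the bipartite graph toward $Z$, with their weights as profits. Join each element of $Z$ to the sink, and let $r_0^-$ be the rank function of the matroid. Join the sink to each element of $C$ by an arc of large profit $\Lambda$. Finally, give the arcs leaving the terminals the profit $-\Lambda|C|/4$.

For any prices $p$, the problem of maximizing $c\cdot x+p\cdot z$ subject to $z(T)=4$ has an integral optimal flow, by the integrality theorem for such flows [3, 7]. This flow selects a four-element set $B\subseteq E$. Since $f(B)$ is finite, the flow uses all arcs into $C$ once $\Lambda$ exceeds twice the total absolute weight of the edges. Hence

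$$\max_{z\in Q}\,[\varphi(z)+p\cdot z]=\max_B\Big[f(B)+\sum_ip_i|B\cap P_i|\Big].$$

The right-hand side is within $\epsilon$ of $g(p)$ for every $p$. By conjugacy of concave functions, $|\varphi-\omega_5|\le\epsilon$ on $Q$. The network has denominator one, so Theorem 4(a) bounds $\epsilon$ away from zero.

(b) The restriction of $w'$ to the four-element sets is R-minor. So is that of $w'-8$, since we may subtract two from the weight of every edge at $E$. Now apply (a). ∎

Thus the conjecture of [10] remains false when limits are allowed. By Theorem 1, the corresponding statement for M-concave functions and real-valued polymatroids is true in the limit, and by Theorem 4 the limit cannot be dispensed with.
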